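\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diam}{diam}

\title{A Coupling Proof that Individually Fair\\ Gradient Boosting Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the generalization theorem for individually fair gradient boosting of Vargo, Zhang, Yurochkin, and Sun. The theorem compares an adversary confined to the training inputs with an adversary that perturbs the whole population. We prove it by letting each adversary copy the other's moves, skipping a move at random when the copy would cost too much. The proof is elementary and self-contained. It needs no duality, no bound on a Lagrange multiplier, and no measure of the complexity of the model class. It also gives a stronger bound, which is uniform in the perturbation budget and improves the rate from $n^{-1/(2d)}$ to $(\log n/n)^{1/d}$ in dimension $d>2$.
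\end{abstract}

\section{Introduction}

Individual fairness asks a machine learning (ML) model to behave alike on inputs that are close in a task-specific metric \citep{dwork2012}. One way to test for it is to let an adversary move the data by small amounts in this metric and see how far the loss rises \citep{yurochkin2020}. To make such a test usable with boosted trees, \citet{vargo2021} allow the adversary to move mass only between training inputs. Their main theorem says that the resulting cost function approximates the population adversarial risk uniformly over the model class.

The only proof of this theorem that we know is the original one. It passes through a third, intermediate risk and has four ingredients besides its own discretization estimate: strong duality for Wasserstein balls \citep{blanchet2019}, linear programming duality, a bound on the optimal multiplier, and a uniform convergence theorem based on the entropy integral of the loss class. The last two are imported from \citet{yurochkin2020}. We show that all four can be dropped. Our contributions are as follows.
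\begin{enumerate}
\item We compare the two adversaries directly, by a randomized rule that turns a feasible perturbation for one into a feasible perturbation for the other. Its analysis rests on the inequality $t^2-s^2\le 2t(t-s)$.
\item We deduce the full theorem from this comparison, a union bound, and a classical greedy matching. Every step is proved here.
\item We obtain from the same argument a bound that does not deteriorate as the budget shrinks, with a faster rate for every $d>1$.
\end{enumerate}

\section{Comparing adversaries without duality}\label{sec:setup}

We use the setting of \citet{vargo2021}. The input space $\cX$ carries a fair metric $d_x$, which may vanish on distinct inputs. The labels are $\cY=\{0,1\}$, and $\cZ=\cX\times\cY$. The training examples $(x_i,y_i)_{i=1}^n$ are drawn independently from $P_*$, and $P_n$ is their empirical distribution. A model $f\in\cF$ has loss $\ell(f,z)$ at $z\in\cZ$. The metric and the losses are measurable.

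\subsection{Adversarial cost functions as values of attacks}

For $z=(x,y)$ and $z'=(x',y')$, put $d_z(z,z')\triangleq d_x(x,x')$ if $y=y'$ and $d_z(z,z')\triangleq\infty$ otherwise. Let $W(P,Q)$ be the infimum of $\E\, d_z^2(U,V)$ over couplings $(U,V)$ of $P$ and $Q$, and let $\cD_0\triangleq\{x_1,\dots,x_n\}\times\cY$. Given a budget $\eps>0$, the population adversarial risk and the restricted adversarial cost function are
\[
L_r(f)\triangleq\sup_{P:\,W(P,P_*)\le\eps}\E_P\,\ell(f,Z),
\qquad
L(f)\triangleq\sup_{P:\,P(\cD_0)=1,\ W(P,P_n)\le\eps}\E_P\,\ell(f,Z).
\]

\begin{definition}[attack]
An \emph{attack} on $Q$ is a random pair $(U,V)$ with $U\sim Q$ and $\E\, d_z^2(U,V)\le\eps$. Its \emph{value} is $\E\,\ell(f,V)$. It is \emph{restricted} if $V\in\cD_0$.
\end{definition}

For a nonnegative loss, $L_r(f)$ is the supremum of the values of attacks on $P_*$, and $L(f)$ is the supremum of the values of restricted attacks on $P_n$. This does not require optimal couplings to exist. Indeed, if $W(P,Q)\le\eps$ and $0<\theta<1$, some coupling moves $Q$ to $P$ at cost at most $\eps/\theta$. Making that move with probability $\theta$, and staying put otherwise, is an attack of value at least $\theta\,\E_P\,\ell(f,Z)$.

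\subsection{Transferring an attack by skipping moves}\label{sec:skip}

Suppose one adversary makes a move of length $s$, and the other can imitate it only by a nearby move of length $t$. We let the second adversary make its move with probability
\begin{equation}\label{eq:p}
p\triangleq\begin{cases}1 & t\le s,\\ s^2/t^2 & t>s,\end{cases}
\end{equation}
and stay put otherwise (so $p=0$ if $t=\infty$). For finite $t$, since $t^2-s^2\le 2t(t-s)$, we have
\begin{equation}\label{eq:key}
p\,t^2\le s^2
\qquad\text{and}\qquad
(1-p)\,t\le 2(t-s)_+ .
\end{equation}
The first inequality says that the copy costs no more than the original, so it respects the budget. The second says that the expected length skipped is at most twice the excess length of the copy, so little of a Lipschitz loss is given up. Neither the rule nor these estimates involve $f$ or $\eps$, which is why the final bound is uniform in both.

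\subsection{Related Work}

\textbf{Generalization of robust risks.}
Uniform convergence of Wasserstein robust risks is usually proved by dualizing and then controlling an empirical process indexed by models and multipliers \citep{lee2018,yurochkin2020,birrell2026}. \citet{vargo2021} add a discretization step. We keep two of their ideas: rounding the adversary's target to a nearby training input, and ruling out empty balls by a union bound.

\textbf{Discretizing ambiguity sets.}
\citet{liu2019} bound the effect of a finite support on a robust optimization problem in terms of its covering radius. \citet{chen2021} give such a bound for $1$-Wasserstein balls, and \citet{lei2024} treat higher-order balls with a common center. Restoring feasibility by mixing with the center of the ball, using one global weight, is a standard device; see, for example, \citet[Lemma 6.16]{guo2026}. Rule \eqref{eq:p} is a variant that chooses the weight separately for each move. We are not aware of an earlier use of this variant.

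\textbf{Matching a sample to its distribution.}
The multiscale estimate in Lemma \ref{lem:sample}(ii) is classical. It goes back to \citet{dudley1969} and \citet{akt1984}, and we follow the form for metric spaces in \citet{boissard2014} and \citet{weed2019}. We include its short proof, adapted to labeled data, and claim no novelty for it.

\section{Theoretical results}\label{sec:theory}

The assumptions are those of \citet[Section 3]{vargo2021}.

\begin{assumption}[bounded inputs]\label{as:X}
$\diam(\cX)<\infty$.
\end{assumption}

\begin{assumption}[bounded Lipschitz losses]\label{as:loss}
For all $f\in\cF$, $x,x'\in\cX$ and $y\in\cY$,
\[
0\le\ell(f,(x,y))\le B
\qquad\text{and}\qquad
|\ell(f,(x,y))-\ell(f,(x',y))|\le\omega_2\,d_x(x,x').
\]
\end{assumption}

\begin{assumption}[mass of small balls]\label{as:mass}
For some $\delta,d>0$, every open $d_x$-ball $O\subset\cX$ of radius $0<r<1$ satisfies $P_*(O\times\cY)\ge\delta r^d$.
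\end{assumption}

We write $A_n\lesssim_P b_n$ if, for each $\eta>0$, there is a constant $C$ such that $A_n\le Cb_n$ with probability at least $1-\eta$ for every large $n$. Define
\[
r_n\triangleq\begin{cases}
n^{-1/2} & d<2,\\
n^{-1/2}\log n & d=2,\\
(\log n/n)^{1/d} & d>2.
\end{cases}
\]

\begin{theorem}\label{th:main}
If Assumptions \ref{as:X}--\ref{as:mass} hold, then
\begin{equation}\label{eq:strong}
\sup_{\eps>0}\,\sup_{f\in\cF}|L(f)-L_r(f)|\ \lesssim_P\ \omega_2r_n+\frac{B}{\sqrt n},
\end{equation}
with a constant depending only on $\delta$, $d$ and $\eta$. In particular, for every $\eps>0$,
\begin{equation}\label{eq:original}
\sup_{f\in\cF}|L(f)-L_r(f)|\ \lesssim_P\ \frac1{n^{1/(2d)}}\left(\omega_2+\frac{2\omega_2\diam(\cX)}{\sqrt\eps}\right)+\frac1{\sqrt n}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:proofs}. Bound \eqref{eq:original} is the theorem of \citet{vargo2021}. As in their statement, the constant in front of $1/\sqrt n$ may depend on $B$ and $\omega_2$. We list Assumption \ref{as:X} only to match that statement, and the proof does not use it.

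Avoiding the entropy integral also closes a gap. The uniform convergence bound that the original proof imports has a term proportional to $n^{-1/2}\int_0^\infty\sqrt{\log N(r)}\,dr$, where $N(r)$ is the sup-norm covering number of the loss class. The three assumptions do not make this integral finite. For the class of all $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$, we have $\log N(r)\asymp r^{-d}$ \citep{kolmogorov1959}, and the integral diverges when $d\ge2$. Our proof covers such classes too.

The theorem was introduced to certify fairness through the gap between the adversarial and the ordinary risk. Our proof bounds $\sup_f|\E_{P_n}\ell(f,Z)-\E_{P_*}\ell(f,Z)|$ along the way, so with no further assumption,
\begin{equation}\label{eq:gap}
\sup_{\eps>0}\,\sup_{f\in\cF}\Big|\big(L(f)-\E_{P_n}\ell(f,Z)\big)-\big(L_r(f)-\E_{P_*}\ell(f,Z)\big)\Big|\ \lesssim_P\ \omega_2r_n+\frac B{\sqrt n}.
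\end{equation}
An auditor may therefore choose the budget, as well as the model, after seeing the data.

\section{Summary and discussion}

The generalization theorem for fair gradient boosting follows from two properties of the sample: it comes close to every input, and it can be matched cheaply to the population. Randomly skipping moves converts these properties into a bound for all models and budgets at once. Like the original theorem, our result requires losses that are Lipschitz in the fair metric, and it does not address discontinuous losses.

\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

Define the covering radius of the sample and a truncated distance on $\cZ$ by
\[
h\triangleq\sup_{x\in\cX}\min_{i\le n}d_x(x,x_i),
\qquad
\rho(z,z')\triangleq\min\{B,\ 2\omega_2d_z(z,z')\},
\]
with $\rho(z,z')=B$ when the labels differ.

\subsection{Deterministic comparison of the adversaries}

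\begin{lemma}\label{lem:transfer}
Under Assumption \ref{as:loss}, for every sample, every coupling $\gamma$ of $P_*$ and $P_n$, every $f\in\cF$ and every $\eps>0$,
\[
|L(f)-L_r(f)|\le3\omega_2h+\int\rho\,d\gamma .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Write $g=\ell(f,\cdot)$, and let $(U,V)$ be an attack on $P_*$. Draw $U'$ given $U$ so that $(U,U')\sim\gamma$; the conditional laws of $\gamma$ exist because $P_n$ has finite support. Let $V'$ be a point of $\cD_0$ nearest to $V$. Since $\cD_0$ contains each $x_i$ with both labels, $d_z(V,V')\le h$.

Put $s=d_z(U,V)$ and $t=d_z(U',V')$. Let $V''=V'$ with the probability $p$ in \eqref{eq:p}, and let $V''=U'$ otherwise. Given $(U,V,U')$, the mean of $d_z^2(U',V'')$ is at most $s^2$. Hence $(U',V'')$ is a restricted attack on $P_n$.

If $U$ and $U'$ have the same label, then $t-s\le d_z(U,U')+h$ by the triangle inequality. By \eqref{eq:key}, the conditional mean of $g(V)-g(V'')$ is then
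\[
g(V)-g(V')+(1-p)\big(g(V')-g(U')\big)
\le\omega_2h+\omega_2(1-p)t
\le3\omega_2h+2\omega_2d_z(U,U').
\]
Whatever the labels, this conditional mean is at most $B$. It is therefore always at most $3\omega_2h+\rho(U,U')$, and
\[
\E\,g(V)\le L(f)+3\omega_2h+\int\rho\,d\gamma .
\]
Taking the supremum over attacks bounds $L_r(f)-L(f)$. To bound $L(f)-L_r(f)$, start from a restricted attack $(U,V)$ on $P_n$, draw $U'$ so that $(U',U)\sim\gamma$, and repeat the argument with $V'=V$.
\end{proof}

\subsection{Proof of the generalization bound}

It remains to bound the two terms in Lemma \ref{lem:transfer}. Neither depends on the model or the budget.

\begin{lemma}\label{lem:sample}
Under Assumption \ref{as:mass}, with constants depending only on $\delta$, $d$ and $\eta$:
\begin{enumerate}
\item[(i)] $h\lesssim_P r_n$;
\item[(ii)] there is a coupling $\gamma$ of $P_*$ and $P_n$ with $\int\rho\,d\gamma\lesssim_P\omega_2r_n+B/\sqrt n$.
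\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $K=2^d/\delta$ and $0<r\le1$. A subset of $\cX$ with pairwise distances at least $r$ has at most $Kr^{-d}$ points, because the open balls of radius $r/2$ around them are disjoint. Fix a largest such set $S_r$. Every point of $\cX$ is within distance $r$ of it.

For part (i), take $r=(\log n/(\delta n))^{1/d}$, which is less than $1$ for large $n$. The probability that some ball of radius $r$ centered in $S_r$ contains no training input is at most
\[
Kr^{-d}e^{-n\delta r^d}=2^d/\log n\longrightarrow0 .
\]
Outside this event, $h\le2r=O(r_n)$.

For part (ii), take $m=\lceil(\log_2n)/d\rceil$. Starting from $x$, round successively to the nearest point of $S_{2^{-m}},S_{2^{-m+1}},\dots,S_{2^{-k}}$, breaking ties in a fixed order, and call the result $T_k(x)$. Then $d_x(x,T_k(x))\le2^{1-k}$. For $0\le k\le m$, let $\cA_k$ be the partition of $\cZ$ according to the value of $(T_k(x),y)$. It has at most $2K2^{kd}$ cells, each of $d_z$-diameter at most $2^{2-k}$, and $\cA_k$ refines $\cA_{k-1}$.

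Build $\gamma$ greedily. For $k=m,\dots,0$, match as much of the remaining mass of $P_*$ and $P_n$ as possible within each cell of $\cA_k$. Explicitly, if the unmatched parts in a cell are $\mu$ and $\nu$, with masses $a,b>0$, add $\mu\otimes\nu/\max\{a,b\}$ to $\gamma$. Finish by doing the same with the single cell $\cZ$.

The matches made at levels $m,\dots,k$ remove equal amounts of $P_*$ and $P_n$ from each cell of $\cA_k$. So after level $k$, each distribution has unmatched mass
\[
u_k=\frac12\sum_{A\in\cA_k}|P_n(A)-P_*(A)| .
\]
Pairs matched at level $m$ have $\rho\le8\omega_22^{-m}$. Pairs matched at level $k-1$ have total mass at most $u_k$ and $\rho\le16\omega_22^{-k}$. The final pairs have mass $u_0$ and $\rho\le B$. Thus
\begin{equation}\label{eq:greedy}
\int\rho\,d\gamma\le8\omega_22^{-m}+16\omega_2\sum_{k=1}^m2^{-k}u_k+Bu_0 .
\end{equation}
Since $P_n(A)$ has mean $P_*(A)$ and variance at most $P_*(A)/n$, the Cauchy--Schwarz inequality gives
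\[
\E\,u_k\le\frac12\sum_{A\in\cA_k}\sqrt{\frac{P_*(A)}n}\le\frac12\sqrt{\frac{|\cA_k|}n}\le2^{kd/2}\sqrt{\frac Kn}.
\]
The right side of \eqref{eq:greedy} therefore has mean at most
\[
8\omega_2n^{-1/d}+\sqrt{\frac Kn}\left(B+16\omega_2\sum_{k=1}^m2^{k(d/2-1)}\right).
\]
The geometric sum is $O(1)$ if $d<2$, $O(\log n)$ if $d=2$, and $O(n^{1/2-1/d})$ if $d>2$. In each case the mean is $O(\omega_2r_n+B/\sqrt n)$, and Markov's inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Substituting Lemma \ref{lem:sample} into Lemma \ref{lem:transfer} gives \eqref{eq:strong}. We have $r_n=O(n^{-1/(2d)})$ for $d\ge1$ and $r_n=n^{-1/2}$ for $d<1$, so \eqref{eq:original} follows.
\end{proof}

Finally, $|\ell(f,z)-\ell(f,z')|\le\rho(z,z')$ implies $|\E_{P_n}\ell(f,Z)-\E_{P_*}\ell(f,Z)|\le\int\rho\,d\gamma$ for every $f\in\cF$. Together with Lemma \ref{lem:sample}(ii) and \eqref{eq:strong}, this proves \eqref{eq:gap}.

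\end{document}
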